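# GALERKIN PROPER ORTHOGONAL DECOMPOSITION FOR CONTROLLED EQUATIONS IN FLUID DYNAMICS: A CONVERGENCE RATE UNIFORM IN THE CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A priori convergence rates for proper orthogonal decomposition (POD) are proved for a class of nonlinear parabolic control systems that contains the Navier–Stokes equations on bounded planar Lipschitz domains. The systems have a stationary force, finitely many actuators, and a dissipative operator whose eigenvalues grow at least like a power. The states reached after a fixed positive time, from a ball of initial values and by all measurable controls with values in a fixed box, lie within $C\ell^{-c\log\log\ell}$ of one space of dimension $\ell$. An example shows that this rate is optimal for the class, up to the value of $c$. A rate of the same form follows for time-continuous Galerkin POD models at controls outside a suitable snapshot set. For tracking a stationary target, under a condition on the adjoint equation which the Navier–Stokes equations satisfy, the adaptive POD method with state and adjoint snapshots finds an $\varepsilon$-stationary control with $\varepsilon^{-o(1)}$ modes and $\varepsilon^{-o(1)}$ solutions of the full system.

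**Key words.** proper orthogonal decomposition, Navier–Stokes equations, reachable set, Kolmogorov width, optimal control

**AMS subject classifications.** 41A46, 65M60, 35Q30, 49M41

## 1. Introduction.

Proper orthogonal decomposition (POD) replaces an evolution equation by its Galerkin projection onto the leading singular vectors of a set of computed states, the snapshots. One of its main uses is flow control. There the snapshots belong to some controls, and the reduced model is evaluated at others.

Kunisch and Volkwein [13] analyzed the method for a class of equations containing the two-dimensional Navier–Stokes system. Their estimates, like later refinements [7, 11], bound the error for the trajectory that produced the snapshots in terms of the neglected POD eigenvalues. They point out two gaps. POD spaces lack an approximation theory of the kind available for finite elements. Moreover, the estimates say nothing once an optimization step has changed the control. This paper addresses both questions for their class of equations.

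For linear parabolic systems with finitely many inputs, fast decay of Gramian eigenvalues and Hankel singular values is known [16, 17]. For nonlinear systems, Zuyev, Feng, and Benner [22] estimate Kolmogorov widths of reachable sets, but do not obtain a rate of decay. Holomorphic maps preserve algebraic rates of widths up to a loss; see Cohen and DeVore [4] and the nearly optimal version of Li and Zhang [14]. These theorems pass on the decay of the parameter set. A box of measurable controls, however, is not compact in $L^2$, and its widths in negative Sobolev norms are only algebraic. For analytic data on a torus one can use spatial analyticity [5], but this is lost for corners or discontinuous actuators.

In optimal control the basis is usually updated during the optimization, following Afanasiev and Hinze [2]. Trust-region strategies [3], a posteriori estimates [21], convergence for control-dependent bases [12], and enrichment by Newton steps [15] have been studied. Kartmann and Volkwein [10] prove convergence of an iteration with accumulated state and adjoint snapshots for linear-quadratic problems.

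We show that the entire reachable set, over an infinite time horizon, has widths $O(\ell^{-c\log\log\ell})$ (Theorem 3.1). The force and the actuators only need to be square integrable, and no smallness is assumed. The same rate therefore governs the POD eigenvalues of every ensemble of such states. The proof is a bootstrap argument in which the order of the widths plays the role of smoothness. A quadratic term preserves this order up to logarithms and squares the constant, while the variation of constants formula raises the order by a fixed amount. Balancing the two effects produces the double logarithm, and Theorem 3.2 shows that it cannot be improved.

We then consider an arbitrary sequence of controls. Apart from $O(\ell\log^2\ell)$ exceptions, each trajectory is predicted accurately by the POD model of rank $\ell$ built from its predecessors (Theorem 4.3). The controls need not be close to each other. This gives a rate faster than every power for the adaptive POD method in optimal control, without convexity, regularization, or second order conditions (Theorem 4.7).

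The results have the following limits. They are asymptotic, and their multiplicative constants depend on the data and may be very large. Time discretization is not treated. The lower bound concerns one equation of the class, and we do not claim it for the Navier–Stokes equations themselves.

Section 2 specifies the control system. Section 3 contains the approximation theory, and section 4 treats the Galerkin method and optimal control. The a priori bounds, the example, and the Galerkin estimates are proved in three appendices.

## 2. Controlled equations in fluid dynamics.

We use the setting of [13, section 2]. Let $V\subset H$ be real separable Hilbert spaces with dense and compact embedding. Let $a$ be the inner product of $V$, and let $A$ be the associated self-adjoint operator in $H$, with eigenvalues $0<\mu_1\le\mu_2\le\cdots$. The bracket $\langle\cdot,\cdot\rangle$ denotes the inner product of $H$ and the duality between $V'$ and $V$.

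The linear operator $R:V\to V'$ and the bilinear operator $B:V\times V\to V'$ are continuous. There are $c_R,c_B,\eta>0$ and $\delta_1,\dots,\delta_5\in[0,1)$ such that, for $\varphi,\psi,\phi\in V$ and $\chi\in D(A)$,

$$
\begin{aligned}
\|R\chi\|_H&\le c_R\|\chi\|_V^{1-\delta_1}\|A\chi\|_H^{\delta_1},\\
|\langle R\varphi,\varphi\rangle|&\le c_R\|\varphi\|_V^{1+\delta_2}\|\varphi\|_H^{1-\delta_2},\\
a(\varphi,\varphi)+\langle R\varphi,\varphi\rangle&\ge\eta\|\varphi\|_V^2,
\end{aligned}\tag{2.1}
$$

and

$$
\begin{aligned}
\langle B(\varphi,\psi),\psi\rangle&=0,\\
|\langle B(\varphi,\psi),\phi\rangle|&\le c_B\|\varphi\|_H^{\delta_3}\|\varphi\|_V^{1-\delta_3}\|\psi\|_V\|\phi\|_V^{\delta_3}\|\phi\|_H^{1-\delta_3},\\
\|B(\varphi,\chi)\|_H+\|B(\chi,\varphi)\|_H&\le c_B\|\varphi\|_V\|\chi\|_V^{1-\delta_4}\|A\chi\|_H^{\delta_4},\\
\|B(\varphi,\chi)\|_H&\le c_B\|\varphi\|_H^{\delta_5}\|\varphi\|_V^{1-\delta_5}\|\chi\|_V^{1-\delta_5}\|A\chi\|_H^{\delta_5}.
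\end{aligned}\tag{2.2}
$$

Conditions (2.1) and (2.2) are in force throughout. We write $F(\varphi)=R\varphi+B(\varphi,\varphi)$.

Fix $f,b_1,\dots,b_m\in H$, and let $\mathcal U$ be the set of measurable functions $u:(0,\infty)\to[-1,1]^m$. The control system is

$$
y_t+Ay+F(y)=f+\sum_{i=1}^m u_i(t)\,b_i,\qquad y(0)=y_0.\tag{2.3}
$$

For $y_0\in V$ and $u\in\mathcal U$ it has a unique solution $y=y(\cdot\,;y_0,u)$, which belongs to $C([0,T];V)\cap L^2(0,T;D(A))\cap H^1(0,T;H)$ for every $T>0$ [13, Theorem 2.1].

Fix $r_0\ge0$ and $t_0>0$. The *reachable set* is $\mathcal K=\mathcal K(t_0)$, where

$$
\mathcal K(\tau)=\{y(t;y_0,u):\ t\ge\tau,\ y_0\in V,\ \|y_0\|_H\le r_0,\ u\in\mathcal U\}.
$$

Since controls can be concatenated, a solution that starts in $\mathcal K$ stays in $\mathcal K$.

Choose $\alpha$ with $(1+\max(\delta_1,\delta_4))/2<\alpha<1$, and set

$$
\theta=\frac{1-\alpha}{2},\qquad Z=D(A^\alpha),\qquad Z_+=D(A^{\alpha+\theta}),
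$$

with norms $\|A^\alpha\cdot\|_H$ and $\|A^{\alpha+\theta}\cdot\|_H$. Split $\chi\in Z$ into dyadic spectral blocks of $A$, apply (2.1) and (2.2) to each block, and sum the resulting geometric series. This gives

$$
\|R\chi\|_H\le C\|\chi\|_Z,\qquad \|B(\varphi,\chi)\|_H\le C\|\varphi\|_V\|\chi\|_Z.\tag{2.4}
$$

We shall use two further assumptions. The second is needed only for the adjoint equation in section 4.2.

**(A1)** There are $c_A,\beta>0$ with $\mu_j\ge c_Aj^\beta$ for all $j$.

**(A2)** There are a bounded linear map $R^*:Z\to H$ and a bounded bilinear map $B^*:Z\times Z\to H$ such that, for $\psi\in V$ and $\varphi,\chi\in Z$,

$$
\langle R\psi,\chi\rangle=\langle R^*\chi,\psi\rangle,\qquad \langle B(\varphi,\psi)+B(\psi,\varphi),\chi\rangle=\langle B^*(\varphi,\chi),\psi\rangle .
$$

EXAMPLE 2.1. Consider the Navier–Stokes equations with any positive viscosity and homogeneous no-slip conditions on a bounded Lipschitz domain $\Omega\subset\mathbb R^2$. Then $A$ is the Stokes operator, $R=0$, and $B(\varphi,\psi)$ is the solenoidal part of $(\varphi\cdot\nabla)\psi$.

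By [6, Theorem 1.3], $D(A^s)$ embeds into $H^{2s}(\Omega)^2$ for $0<s<3/4$. With $s=5/8$ we obtain

$$
\|\chi\|_{L^\infty}+\|\nabla\chi\|_{L^{8/3}}\le C\|A^{5/8}\chi\|_H\le C\|\chi\|_V^{3/4}\|A\chi\|_H^{1/4}.
$$

Together with $\|\varphi\|_{L^p}\le C\|\varphi\|_H^{2/p}\|\varphi\|_V^{1-2/p}$ for $p=4,8$, this gives (2.2) with $\delta_3=1/2$ and $\delta_4=\delta_5=1/4$. Assumption (A2) follows from $\langle B(\varphi,\psi),\chi\rangle=-\langle B(\varphi,\chi),\psi\rangle$ and $|\langle B(\psi,\varphi),\chi\rangle|\le C\|\psi\|_H\|\varphi\|_V\|\chi\|_{L^\infty}$. Min-max comparison with the Dirichlet Laplacian on a square containing $\Omega$ gives (A1) with $\beta=1$.

The following standard bound is proved in Appendix A.

LEMMA 2.2. *For every $\tau>0$ the set $\mathcal K(\tau)$ is bounded in $Z_+$.*

*Remark* 2.3. Any prescribed $y_0\in D(A)$ can be placed in $\mathcal K$. Increase $r_0$ and append the actuator $b_{m+1}=Ay_0+F(y_0)-f$. Then $y_0$ is a stationary state for $u=(0,\dots,0,1)$, and the original system is recovered with $u_{m+1}=0$. The results below therefore apply to all controlled trajectories starting from $y_0$, with no waiting time.

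## 3. The POD method.

### 3.1. Decay of the POD eigenvalues.

For a subset $K$ of a Hilbert space $X$, the Kolmogorov width is

$$
d_\ell(K)_X=\inf_{\dim W\le\ell}\ \sup_{v\in K}\operatorname{dist}_X(v,W),
$$

where $W$ ranges over linear subspaces.

Let $X$ be $H$ or $V$. A snapshot ensemble is a finite Borel measure $\pi$ on $X$ with bounded support. This covers weighted finite sets of snapshots as well as time integrals along trajectories. The POD operator

$$
\mathcal Rz=\int\langle z,v\rangle_X\,v\,d\pi(v)
$$

is nonnegative and of trace class. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues. A *POD space of rank $\ell$* is spanned by orthonormal eigenvectors for $\lambda_1,\dots,\lambda_\ell$, where those with eigenvalue zero are omitted. By Ky Fan's principle,

$$
\sum_{i>\ell}\lambda_i=\min_{\dim W\le\ell}\int\operatorname{dist}_X(v,W)^2\,d\pi(v).\tag{3.1}
$$

For $\ell\ge3$ we set

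$$
\gamma=\beta\theta,\qquad \omega_\ell=\ell^{-\frac{\gamma}{4}\log\log\ell}.
$$

THEOREM 3.1. *Assume* (A1). *There is a constant $C$, depending on the equation, $r_0$, and $t_0$, such that*

$$
d_\ell(\mathcal K)_Z\le C\omega_\ell\qquad\text{for all }\ell\ge3.\tag{3.2}
$$

*Consequently, for $X=H$ or $X=V$ and every probability measure $\pi$ supported in the closure of $\mathcal K$,*

$$
\sum_{i>\ell}\lambda_i\le C\omega_\ell^2,
$$

*with $C$ independent of $\pi$ and $\ell$.*

Thus the bound does not depend on the number of snapshots, their location in time, or the controls that generated them. It is not a consequence of spatial regularity. Every element of $D(A)$ is a stationary state for some $f\in H$, and the unit ball of $D(A)$ has width $\mu_{\ell+1}^{-1/2}$ in $V$.

THEOREM 3.2. *For every $\beta>0$ there is a system* (2.3) *satisfying* (2.1), (2.2), (A1), *and* (A2), *with $R=0$, $f=0$, and $m=6$, and there is a constant $C$, such that for all $r_0\ge0$, $t_0>0$, and all sufficiently large $\ell$,*

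$$
d_\ell(\mathcal K)_H\ge\ell^{-C\log\log\ell}.
$$

Theorem 3.2 is proved in Appendix B.

### 3.2. Proof of Theorem 3.1.

Let $N_X(K,\varepsilon)$ be the least dimension of a subspace of $X$ that has distance at most $\varepsilon$ from every point of $K$. For $0<\varepsilon\le1$ put $L(\varepsilon)=1+\log(1/\varepsilon)$.

Let $E_n$ be the span of the first $n$ eigenvectors of $A$. Then $\operatorname{dist}_Z(v,E_n)\le\mu_{n+1}^{-\theta}\|v\|_{Z_+}$. Applying this to the error of an approximation in $Z_+$, we obtain from (A1)

$$
N_Z(K,\varepsilon\varepsilon')\le N_{Z_+}(K,\varepsilon)+C(\varepsilon')^{-1/\gamma}\qquad\text{for }K\subset Z_+,\ \varepsilon,\varepsilon'>0.\tag{3.3}
$$

The first lemma concerns maps

$$
Q(\varphi,\chi)=S_1\varphi+S_2\chi+\mathcal B(\varphi,\chi),\tag{3.4}
$$

where $S_1,S_2:Z\to H$ are bounded and linear, and $\mathcal B:Z\times Z\to H$ is bounded and bilinear. Its proof is Smolyak's sparse tensor construction [20].

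LEMMA 3.3. *Let $K$ lie in the ball of radius $M$ in $Z$. Suppose that $N_Z(K,\varepsilon)\le D\varepsilon^{-1/s}$ for $0<\varepsilon\le1$, where $D\ge1$ and $s\ge\gamma$. Then*

$$
N_H(Q(K,K),\varepsilon)\le CD^2L(\varepsilon)^{1+1/\gamma}\varepsilon^{-1/s}\qquad\text{for }0<\varepsilon\le1,
$$

*where $C$ depends only on $Q$, $M$, and $\gamma$.*

*Proof.* For $j\ge0$ choose a space $W_j$ of dimension at most $D2^{j/s}$ that approximates $K$ to accuracy $2^{-j}$, and let $W_{-1}=\{0\}$. For $\varphi,\chi\in K$ let $\varphi_j,\chi_j$ be the $Z$-orthogonal projections onto $W_j$. Then $\|\varphi_j-\varphi_{j-1}\|_Z\le C2^{-j}$, and

$$
\mathcal B(\varphi,\chi)-\sum_{j=0}^J\mathcal B(\varphi_j-\varphi_{j-1},\chi_{J-j})
=\mathcal B(\varphi-\varphi_J,\chi)+\sum_{j=0}^J\mathcal B(\varphi_j-\varphi_{j-1},\chi-\chi_{J-j}).
$$

Each term on the right has norm at most $C2^{-J}$. Hence $Q(K,K)$ lies within $C(J+1)2^{-J}$ of the space

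$$
S_1W_J+S_2W_J+\sum_{j=0}^J\operatorname{span}\mathcal B(W_j+W_{j-1},W_{J-j}),
$$

whose dimension is at most $2(J+2)D^22^{J/s}$. The least $J$ with $C(J+1)2^{-J}\le\varepsilon$ satisfies $J\le C'L(\varepsilon)$ and $2^J\le C'L(\varepsilon)/\varepsilon$. Since $1/s\le1/\gamma$, the claim follows. □

The second lemma needs no regularity of the integrand in time. It uses polynomial approximation of the semigroup on a geometric mesh, as in $hp$ time discretization [19].

LEMMA 3.4. *Let $G$ lie in the ball of radius $M$ in $H$. Let $\mathcal D(G)$ be the set of all integrals $\int_0^he^{-tA}g(t)\,dt$ with $0<h\le1$ and measurable $g:(0,h)\to G$. Then*

$$
N_{Z_+}(\mathcal D(G),C\varepsilon)\le CL(\varepsilon)^2N_H(G,\varepsilon)\qquad\text{for }0<\varepsilon\le1,
$$

*where $C$ depends only on $M$ and $\theta$.*

*Proof.* Let $W$ realize $N_H(G,\varepsilon)$. Since $\alpha+\theta=1-\theta$, we have $\|e^{-tA}\|_{\mathcal L(H,Z_+)}\le t^{\theta-1}$. Replacing $g$ by its $H$-orthogonal projection onto $W$ therefore changes the integral by at most $\varepsilon/\theta$. Omitting $t<2^{-J}$ changes it by at most $M2^{-J\theta}/\theta$.

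For $\tau=2^{-j}$, $0\le j<J$, and $t\in[\tau/2,\tau]$, expand

$$
e^{-tA}=\sum_{n\ge0}\frac{(\tau-t)^n}{n!}A^ne^{-\tau A}.
$$

Because $x^{n+1-\theta}e^{-x}\le(n+1)!$ for $x\ge0$, the $n$th term has norm at most $(n+1)2^{-n}\tau^{\theta-1}$ in $\mathcal L(H,Z_+)$. Omitting all terms with $n\ge J$ changes the integral by at most $CJ2^{-J}$.

What remains belongs to $\sum_{j,n<J}A^ne^{-2^{-j}A}W$, a space of dimension at most $J^2\dim W$. Some $J\le CL(\varepsilon)$ makes the total error at most $C\varepsilon$. □

We state the bootstrap in a form that also covers adjoint states.

PROPOSITION 3.5. *Assume* (A1). *Let $H_0\subset H$ be a finite-dimensional subspace, let $Q_1,Q_2$ be of the form* (3.4), *and let $M>0$ and $0<h_0\le1$. Let $K_0,K_1,\dots$ lie in the ball of radius $M$ in $Z_+$. Suppose that every $v\in K_{i+1}$ can be written as*

$$
v=e^{-hA}\varphi+\int_0^he^{-tA}g(t)\,dt,\qquad h=2^{-i}h_0,\tag{3.5}
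$$

*where $\|\varphi\|_{Z_+}\le M$, $g$ is measurable, $\|g(t)\|_H\le M$, and*

$$
g(t)\in H_0+\big(Q_1(K_i,K_i)\cup Q_2(K_i,K_i)\big).
$$

*Then $d_\ell(\bigcap_iK_i)_Z\le C\omega_\ell$ for all $\ell\ge3$.*

*Proof.* Constants $C$ are independent of $i$ and $\varepsilon$. Put $s_i=\gamma(1+i/2)$. We construct numbers $D_i\ge1$ with

$$
N_Z(K_i,\varepsilon)\le D_i\varepsilon^{-1/s_i}\quad\text{for }0<\varepsilon\le1,\qquad D_{i+1}\le C^{i+1}D_i^2.\tag{3.6}
$$

For $i=0$ the bound follows from (3.3), since $N_{Z_+}(K_0,M)=0$.

Suppose it holds for $i$, and write $s=s_i$. The first term of (3.5) lies within $Me^{-h\mu_{n+1}}$ of $E_n$ in $Z_+$. By (A1) this is at most $\varepsilon$ for some $n\le C(L(\varepsilon)/h)^{1/\beta}$. To the second term we apply Lemmas 3.3 and 3.4. Replacing $\varepsilon$ by $\varepsilon/C$ costs a factor independent of $i$, because $s\ge\gamma$. Hence

$$
N_{Z_+}(K_{i+1},\varepsilon)\le C2^{i/\beta}D_i^2L(\varepsilon)^C\varepsilon^{-1/s}.
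$$

Now use (3.3) with $\varepsilon'=\varepsilon^{\gamma/s}$, which adds at most $C\varepsilon^{-1/s}$ dimensions. After renaming $\varepsilon^{1+\gamma/s}$ as $\varepsilon$, we have

$$
N_Z(K_{i+1},\varepsilon)\le C2^{i/\beta}D_i^2L(\varepsilon)^C\varepsilon^{-1/(s+\gamma)}\qquad\text{for }0<\varepsilon\le1.
$$

Half of the gain absorbs the logarithms. Indeed,

$$
p_i:=\frac1{s_{i+1}}-\frac1{s_i+\gamma}=\frac{2}{\gamma(i+3)(i+4)},\qquad \sup_{0<\varepsilon\le1}L(\varepsilon)^C\varepsilon^{p_i}\le C'(i+1)^{2C}.
$$

This proves (3.6).

By (3.6), $2^{-i-1}\log D_{i+1}\le2^{-i}\log D_i+C(i+1)2^{-i}$. Thus $\log D_i\le C_*2^i$ for a constant $C_*>0$. For large $\ell$ let $i$ be the largest integer with $C_*2^i\le\frac12\log\ell$. Then $D_i\le\ell^{1/2}$, and (3.6) with $\varepsilon=\ell^{-s_i/2}$ gives

$$
d_\ell(K_i)_Z\le\ell^{-s_i/2}\le\ell^{-\gamma i/4}.
$$

Finally, $i\ge\log_2\log\ell-C\ge\log\log\ell$ for large $\ell$. The remaining values of $\ell$ are absorbed in the constant. □

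*Proof of Theorem* 3.1. Let $\tau_i=t_0(1-2^{-i-1})$, $K_i=\mathcal K(\tau_i)$, and $h_0=\min(1,t_0)/4$. Take $H_0=\operatorname{span}\{f,b_1,\dots,b_m\}$ and $Q_1(\varphi,\chi)=Q_2(\varphi,\chi)=-R\varphi-B(\varphi,\chi)$.

If $t\ge\tau_{i+1}$ and $h=2^{-i}h_0$, then $t-h\ge\tau_i$. The variation of constants formula on $[t-h,t]$ therefore represents $y(t)$ in the form (3.5). A common bound $M$ is provided by Lemma 2.2 and (2.4). Since $\mathcal K\subset\bigcap_iK_i$, Proposition 3.5 gives (3.2). The eigenvalue bound follows from (3.1) and the embeddings $Z\subset V\subset H$. □

## 4. Galerkin POD method.

In this section $X=V$ and $T>0$ is fixed. Constants may depend on $T$ and on the data of section 2. They do not depend on $y_0\in\mathcal K$, on the controls, on the Galerkin space, or on $\ell$ and $n$.

### 4.1. Controls outside the snapshot set.

Let $W\subset V$ be a finite-dimensional subspace. The Galerkin approximation $y^W\in H^1(0,T;W)$ is defined by

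$$
\langle y^W_t,\psi\rangle+a(y^W,\psi)+\langle F(y^W),\psi\rangle=\Big\langle f+\sum_iu_ib_i,\psi\Big\rangle,\qquad \langle y^W(0)-y_0,\psi\rangle=0\tag{4.1}
$$

for all $\psi\in W$. It exists on $[0,T]$ by the energy estimate. Let $P_W$ be the $V$-orthogonal projection onto $W$, and put

$$
e_W(z)=\|z-P_Wz\|_{L^2(0,T;V)},\qquad \|z\|_E^2=\|z\|_{C([0,T];H)}^2+\|z\|_{L^2(0,T;V)}^2.
$$

The POD operator of a trajectory $z$ is $\mathcal R[z]=\int_0^T\langle\cdot,z(t)\rangle_V\,z(t)\,dt$. It satisfies $\operatorname{tr}((I-P_W)\mathcal R[z])=e_W(z)^2$.

LEMMA 4.1. *For all $y_0\in\mathcal K$, $u\in\mathcal U$, and $W$, we have $\|y-y^W\|_E^2\le C\,e_W(y)$.*

The proof is in Appendix C. The estimate gives up a square root, which affects only the constant in the exponent of our rate. In return it holds for every subspace and needs no snapshots of time derivatives.

The next lemma rests on the determinant argument used for sequential least squares; see, e.g., [1]. Rates for POD spaces obtained by greedy selection are due to Haasdonk [8]. Here the sequence is arbitrary, which matters because it will be produced by an optimization method.

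LEMMA 4.2. *Let $\mathcal R_0,\dots,\mathcal R_{n-1}$ be nonnegative operators on $V$ with $\operatorname{tr}\mathcal R_k\le M^2$, and let $\omega>0$. Suppose that an orthogonal projection $P$ of rank at most $\ell$ satisfies $\operatorname{tr}((I-P)\mathcal R_k)\le\omega^2$ for all $k$. Let $W_k$ be a POD space of rank $\ell$ for $\mathcal S_k=\sum_{j<k}\mathcal R_j$. Then*

$$
\operatorname{tr}((I-P_{W_k})\mathcal R_k)\le2n\omega^2\tag{4.2}
$$

*holds for all but at most $2+2\ell\log(1+M^2/\omega^2)$ indices $k<n$.*

*Proof.* Put $\Gamma=n\omega^2$. For $k\le n$, Ky Fan's principle gives $\sum_{i>\ell}\lambda_i(\mathcal S_k)\le\Gamma$. In particular $\lambda_{\ell+1}(\mathcal S_k)\le\Gamma$, and hence

$$
I-P_{W_k}\le2\Gamma(\Gamma+\mathcal S_k)^{-1}.
$$

Let $\mathcal X_k=(\Gamma+\mathcal S_k)^{-1/2}\mathcal R_k(\Gamma+\mathcal S_k)^{-1/2}$. If (4.2) fails, then $\operatorname{tr}\mathcal X_k>1$.

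Set $\Phi_k=\log\det(I+\mathcal S_k/\Gamma)$. By multiplicativity of the Fredholm determinant,

$$
\Phi_{k+1}-\Phi_k=\log\det(I+\mathcal X_k)\ge\log(1+\operatorname{tr}\mathcal X_k)\ge0.
$$

So each failure increases $\Phi_k$ by more than $1/2$. On the other hand, $\Phi_0=0$ and

$$
\Phi_n\le\ell\log\Big(1+\frac{nM^2}{\Gamma}\Big)+\frac1\Gamma\sum_{i>\ell}\lambda_i(\mathcal S_n)\le\ell\log\Big(1+\frac{M^2}{\omega^2}\Big)+1.\qquad\square
$$

THEOREM 4.3. *Assume* (A1), *and let $\ell\ge3$ and $n\ge1$. Let $y^{(0)},\dots,y^{(n-1)}$ be solutions of* (2.3) *with arbitrary initial values in $\mathcal K$ and arbitrary controls in $\mathcal U$. Let $W_k$ be a POD space of rank $\ell$ for $\sum_{j<k}\mathcal R[y^{(j)}]$. Then, for all but at most $C\ell\log^2\ell$ indices $k<n$, the solution $y=y^{(k)}$ satisfies*

$$
\|y-y^{W_k}\|_E^2\le C\sqrt n\,\omega_\ell.\tag{4.3}
$$

*Proof.* All trajectories take values in $\mathcal K$. By Lemma 2.2 and Theorem 3.1, Lemma 4.2 applies to $\mathcal R_k=\mathcal R[y^{(k)}]$ with a constant $M$ and $\omega=C\omega_\ell$. We have $\log(1+M^2/\omega^2)\le C\log^2\ell$. Lemma 4.1 turns (4.2) into (4.3). □

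COROLLARY 4.4. *Assume* (A1). *For each $\ell\ge3$ there are at most $C\ell\log^2\ell$ trajectories with a POD space $W$ of rank $\ell$ such that*

$$
\|y-y^W\|_E^2\le C\ell\,\omega_\ell\qquad\text{for all }y_0\in\mathcal K\text{ and all }u\in\mathcal U.
$$

*Proof.* Choose $y^{(k)}$ recursively so that its squared Galerkin error in $W_k$ is at least half the supremum over $\mathcal K\times\mathcal U$. This supremum is finite by Lemma 4.1. Let $n$ be the least integer exceeding the bound on the number of exceptions in Theorem 4.3. Then (4.3) holds for some $k<n$, and $\sqrt n\le C\ell$. □

For the system of Theorem 3.2, no space of dimension $\ell$ gives a uniform error below $\ell^{-C\log\log\ell}$. The form of the rate in Corollary 4.4 is therefore optimal for the class.

### 4.2. Optimal control.

Assume (A1) and (A2). Fix $y_0\in\mathcal K$ (see Remark 2.3), a target $y_d\in H$, and $\sigma\ge0$. Constants may now also depend on $y_d$. Let $\mathcal U_{ad}\subset L^2(0,T;\mathbb R^m)$ be a nonempty closed convex set of functions with values in $[-1,1]^m$. We consider

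$$
\min_{u\in\mathcal U_{ad}}J(u),\qquad J(u)=\frac12\int_0^T\big(\|y(t;y_0,u)-y_d\|_H^2+\sigma|u(t)|^2\big)\,dt.\tag{4.4}
$$

Write $F'(y)\psi=R\psi+B(y,\psi)+B(\psi,y)$. The adjoint state $q$ solves

$$
-\langle q_t,\psi\rangle+a(q,\psi)+\langle F'(y)\psi,q\rangle=\langle y-y_d,\psi\rangle\quad\text{for all }\psi\in V,\qquad q(T)=0.\tag{4.5}
$$

The gradient of $J$ has the components $\sigma u_i+\langle q,b_i\rangle$. The first order optimality condition states that the nonnegative quantity

$$
\operatorname{gap}(u)=\sup_{v\in\mathcal U_{ad}}\int_0^T\sum_{i=1}^m\big(\sigma u_i+\langle q,b_i\rangle\big)(u_i-v_i)\,dt\tag{4.6}
$$

vanishes. We call $u\in\mathcal U_{ad}$ *$\varepsilon$-stationary* if $\operatorname{gap}(u)\le\varepsilon$.

The reduced functional $J^W$ is obtained by replacing $y$ with $y^W$. Its adjoint state $q^W\in H^1(0,T;W)$ solves (4.5) for $\psi\in W$, with $y^W$ in place of $y$. A control in $\mathcal U_{ad}$ is stationary for $J^W$ if (4.6) vanishes with $q^W$ in place of $q$. Such controls exist: (4.1) is an ordinary differential equation affine in $u$, so $J^W$ attains its minimum on the weakly compact set $\mathcal U_{ad}$.

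LEMMA 4.5. *The set $\mathcal Q=\{q(t):0\le t\le T,\ u\in\mathcal U_{ad}\}$ is bounded in $Z_+$, and $d_\ell(\mathcal K\cup\mathcal Q)_Z\le C\omega_\ell$ for $\ell\ge3$. Moreover, for every $W$,*

$$
\|q-q^W\|_E^2\le C\big(e_W(y)+e_W(q)\big).\tag{4.7}
$$

*Proof.* Put $Q_2(\varphi,\chi)=\varphi-R^*\chi-B^*(\varphi,\chi)$. By (A2), equation (4.5) reads

$$
-q_t+Aq=g,\qquad g=Q_2(y,q)-y_d,
$$

and $\|g\|_H\le C(1+\|q\|_Z)$. The corresponding linear integral equation has a kernel bounded by $Ct^{-\alpha}$. It therefore has a unique solution in $C([0,T];Z)$, bounded independently of $u$. Thus $g$ is bounded in $L^\infty(0,T;H)$, and $q$ is bounded in $C([0,T];Z_+)$ and in $H^1(0,T;H)\cap L^2(0,T;D(A))$.

Extend $q$ and $g$ by zero for $t>T$. Then, for all $h>0$,

$$
q(t)=e^{-hA}q(t+h)+\int_0^he^{-sA}g(t+s)\,ds.
$$

Note that $0=q(T)\in\mathcal Q$ and $Q_2(0,0)=0$. Hence Proposition 3.5 applies to $K_i=\mathcal K(\tau_i)\cup\mathcal Q$, with $\tau_i$, $h_0$, and $Q_1$ as in the proof of Theorem 3.1 and with $y_d$ added to $H_0$. This gives the bound on the widths. Estimate (4.7) is proved in Appendix C. □

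The following is the iteration of Afanasiev and Hinze [2] with a fixed rank and with adjoint snapshots included, as in [10]. All equations are assumed to be solved exactly.

ALGORITHM 4.6. Choose $\ell\ge3$ and any $u^{(0)}\in\mathcal U_{ad}$. For $k=0,1,2,\dots$:

1. Compute the state $y^{(k)}$ and the adjoint state $q^{(k)}$ of the full system for $u^{(k)}$.
2. Compute a POD space $W_{k+1}$ of rank $\ell$ for $\sum_{j\le k}\big(\mathcal R[y^{(j)}]+\mathcal R[q^{(j)}]\big)$.
3. Let $u^{(k+1)}\in\mathcal U_{ad}$ be any stationary control for $J^{W_{k+1}}$.

THEOREM 4.7. *Assume* (A1) *and* (A2), *and apply Algorithm* 4.6 *to* (4.4). *There is an index $k\le C\ell\log^2\ell$ with*

$$
\operatorname{gap}(u^{(k)})\le C(\ell\,\omega_\ell)^{1/2}.\tag{4.8}
$$

*The constant is independent of $\ell$, $\sigma$, $u^{(0)}$, and the choices in steps* 2 *and* 3. *Consequently, for all sufficiently small $\varepsilon>0$ the rank can be chosen so that an $\varepsilon$-stationary control is reached with rank and number of iterations both at most*

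$$
\exp\Big(C\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big).
$$

*Proof.* By Lemma 4.5, Lemma 4.2 applies to $\mathcal R_k=\mathcal R[y^{(k)}]+\mathcal R[q^{(k)}]$ with $\omega=C\omega_\ell$. For a suitable $n\le C\ell\log^2\ell$, some index $k$ with $1\le k<n$ is not exceptional. For this index put $W=W_k$, $u=u^{(k)}$, $y=y^{(k)}$, and $q=q^{(k)}$. Then

$$
e_W(y)+e_W(q)\le C\sqrt n\,\omega_\ell\le C\ell\,\omega_\ell.
$$

Since $u$ is stationary for $J^W$, (4.6) gives

$$
\operatorname{gap}(u)\le2\int_0^T\sum_{i=1}^m|\langle q-q^W,b_i\rangle|\,dt\le C\|q-q^W\|_E.
$$

Now (4.8) follows from (4.7).

For the last assertion put $\Lambda=\log(1/\varepsilon)$ and $\ell=\lceil\exp(24\Lambda/(\gamma\log\Lambda))\rceil$. For small $\varepsilon$ we have $\log\log\ell\ge\frac12\log\Lambda$, so that $\omega_\ell\le\varepsilon^3$. Since $\ell=\varepsilon^{-o(1)}$, the right-hand side of (4.8) is then at most $\varepsilon$. □

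*Remark* 4.8. The value $\operatorname{gap}(u^{(k)})$ is determined by the output of step 1, so it can serve as a stopping criterion. Theorem 4.7 concerns stationarity only, since (4.4) need not be convex. The space $W$ of Corollary 4.4 gives a global statement. It satisfies $|J-J^W|\le C(\ell\omega_\ell)^{1/2}$ on $\mathcal U_{ad}$. Hence every global minimizer of $J^W$ is globally optimal for $J$ up to $C(\ell\omega_\ell)^{1/2}$.

## Appendix A. Proof of Lemma 2.2.

Constants may depend on $\tau$, but not on $t$, $y_0$, or $u$. Test (2.3) with $y$. By (2.1) and (2.2),

$$
\|y(t)\|_H\le C,\qquad\int_t^{t+\tau/2}\|y\|_V^2\,ds\le C\qquad\text{for }t\ge0.
$$

Next test with $Ay$. The first inequality of (2.1), the last inequality of (2.2), and Young's inequality show that $\phi=1+\|y\|_V^2$ satisfies

$$
\phi'+\|Ay\|_H^2\le C\phi^2.
$$

Every interval of length $\tau/2$ contains a point where $\phi\le C$. Gronwall's lemma from that point gives $\phi(t)\le C$ for $t\ge\tau/2$.

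For $t\ge\tau$ it follows that $\int_{t-\tau/2}^t\|Ay\|_H^2\,ds\le C$. So there is $t'\in[t-\tau/2,t)$ with $\|Ay(t')\|_H\le C$. Variation of constants and (2.4) yield

$$
\|y(s)\|_{Z_+}\le C+C\int_{t'}^s(s-s')^{\theta-1}\big(1+\|y(s')\|_{Z_+}\big)\,ds'\qquad\text{for }t'\le s\le t.
$$

The function $\|y(\cdot)\|_{Z_+}$ is integrable. The Gronwall lemma for weakly singular kernels [9, Lemma 7.1.1] bounds it by a constant almost everywhere on $[t',t]$. By continuity in $V$ and weak lower semicontinuity of the norm, the bound also holds at $t$. □

## Appendix B. Proof of Theorem 3.2.

We first build a triangular system in which the controls write $k$ symbols into a memory and a binary tree forms their tensor product. We then make the nonlinearity energy conserving, and recover the triangular dynamics from a Taylor coefficient.

**B.1. The system.** The space $H$ is the orthogonal sum of $\mathbb R^6$ and of one finite-dimensional block for each $r\ge1$. The actuators are the unit vectors of $\mathbb R^6$. We write the component in $\mathbb R^6$ as

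$$
x=(z_0,g,x_0,x_1)\in\mathbb R\times\mathbb R\times\mathbb R^2\times\mathbb R^2 .
$$

For the block with index $r$ put $k=2^r$, $\kappa=k^{-2}$, $\nu=k^{4\beta}$, and $\nu_n=\nu k^{\beta2^n}$. Its variables are:

- registers $z_j\in(\mathbb R^2)^{\otimes j}$ for $1\le j\le2r$;
- a memory $v_0=\sum_{i=1}^ke_i\otimes v_{0,i}\in\mathbb R^k\otimes\mathbb R^k$, where $\mathbb R^k$ is identified with $(\mathbb R^2)^{\otimes r}$ through the coordinate bases;
- tree variables $v_{n,i}\in(\mathbb R^k)^{\otimes2^n}$ for $1\le n\le r$ and $1\le i\le k2^{-n}$.

All tensor spaces carry the Euclidean norm. The triangular system is

$$
\begin{aligned}
x'+x&=u,\\
z_j'+\nu z_j&=\kappa\,z_{j-1}\otimes x_{j\bmod2},\\
v_0'+\nu v_0&=\kappa\,g\,z_{2r},\\
v_{n,i}'+\nu_nv_{n,i}&=\kappa\,v_{n-1,2i-1}\otimes v_{n-1,2i}.
\end{aligned}\tag{B.1}
$$

The damping coefficients define a diagonal operator $A\ge I$, and we set $V=D(A^{1/2})$. The registers and the memory of one block have total dimension at most $3k^2$. Each of its $k-1$ tree variables contributes $k^{-4}$ to $\sum_j\mu_j^{-1/\beta}$. The whole block therefore contributes at most $3k^{-2}+k^{-3}$. Thus the series converges, which implies (A1).

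The products in (B.1) define a bilinear map $\mathcal T:H\times H\to H$, with the first factor taken from the first argument and the second factor from the second. A block contains $2r+k\le2k$ products, each of norm at most $k^{-2}$. Hence $\|\mathcal T\|\le2$. Define

$$
B(\varphi,\psi)=-\mathcal T(\varphi,\psi)+\mathcal T(\varphi,\cdot)^*\psi .
$$

Then $\langle B(\varphi,\psi),\psi\rangle=0$ and $\|B(\varphi,\psi)\|_H\le4\|\varphi\|_H\|\psi\|_H$. With $R=0$, conditions (2.1), (2.2), and (A2) hold. We take $f=0$.

**B.2. Steering the triangular system.** Fix $r$ and a word $w\in\{1,\dots,k\}^k$, and put $e_w=e_{w_1}\otimes\cdots\otimes e_{w_k}$. Constants depend only on $\beta$. We construct $u\in\mathcal U$ and $t_*\ge t_0$ such that the solution of (B.1) with zero initial value satisfies

$$
v_{r,1}(t_*)=c_w\,e_w,\qquad c_w\ge e^{-Ckr^2}.\tag{B.2}
$$

We prescribe $x$ and let $u=x'+x$. Put $t_1=1+t_0$, $t_*=t_1+2/\nu$, and $\rho=1/(2\nu)$. Let $z_0(t)=\rho t/t_1$ for $t\le t_1$ and $z_0(t)=\rho e^{-\nu(t-t_1)}$ for $t\ge t_1$. Then $|z_0'+z_0|\le1$.

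Divide $[t_1,t_1+1/\nu]$ into $k$ groups of $4r+1$ slots, each slot of length $h=1/(\nu k(4r+1))$. A *pulse* $p$ is the tent function with slopes $\pm1/2$ supported on one slot. It satisfies $|p'+p|\le1$. Put $\zeta=\kappa\int p\,dt=\kappa h^2/8$.

For the $i$th group write $e_i\otimes e_{w_i}=\xi_1\otimes\cdots\otimes\xi_{2r}$ with coordinate vectors $\xi_n\in\mathbb R^2$, and proceed as follows.

1. In slot $n=1,\dots,2r$, set $x_{n\bmod2}=p\,\xi_n$.
2. In slot $2r+1$, set $g=p$.
3. In the last $2r$ slots, repeat the pulses of step 1 in reverse order and with opposite sign.

The variables $g,x_0,x_1$ vanish otherwise. Thus $u\in\mathcal U$, and all block variables vanish up to time $t_1$.

For $t\ge t_1$ the functions $\tilde z_j=e^{\nu(t-t_1)}z_j$ satisfy $\tilde z_0=\rho$ and $\tilde z_j'=\kappa\tilde z_{j-1}\otimes x_{j\bmod2}$. During one pulse, only registers of one parity change. The $n$th pulse therefore adds $\zeta\tilde z_{j-1}\otimes\xi_n$ to $\tilde z_j$ for every $j\ge1$ with $j\equiv n\pmod 2$, and the opposite pulse inverts this operation.

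Suppose the registers are empty at the start of the group. By induction, after $n$ pulses

$$
\tilde z_n=\rho\zeta^n\,\xi_1\otimes\cdots\otimes\xi_n,\qquad\tilde z_j=0\quad\text{for }j>n.
$$

Step 2 adds $\rho\zeta^{2r+1}e_i\otimes e_{w_i}$ to $e^{\nu(t-t_1)}v_0$ and leaves the $\tilde z_j$ unchanged. Step 3 empties the registers and leaves $e^{\nu(t-t_1)}v_0$ unchanged.

Consequently $v_{0,i}(t)$ is always a nonnegative multiple of $e_{w_i}$. On $[t_1+1/\nu,t_*]$ its coefficient is at least

$$
a_0=e^{-2}\rho\zeta^{2r+1}\ge e^{-Cr^2}.
$$

By the last equation of (B.1), each $v_{n,i}(t)$ is a nonnegative multiple of the corresponding tensor product. On $[t_1+(1+n/r)/\nu,\,t_*]$ its coefficient is at least

$$
a_n=\frac{\kappa\,a_{n-1}^2}{2r\nu_n}.
$$

To see this, integrate over the preceding interval of length $1/(r\nu)$ and use $1-e^{-\nu_n/(r\nu)}\ge1-e^{-1/r}\ge1/(2r)$.

Since $2^{-n}\log(2r\nu_n/\kappa)\le Cr$, we have

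$$
2^{-n}\log(1/a_n)\le2^{-(n-1)}\log(1/a_{n-1})+Cr.
$$

Summation over $n=1,\dots,r$ gives $\log(1/a_r)\le Ckr^2$, which proves (B.2).

**B.3. Passage to the full system.** Assign degree $1$ to $x$, degree $j+1$ to $z_j$, and degree $2^n(2r+2)$ to $v_{n,i}$ for $n\ge0$. Then $A$ preserves degrees, $\mathcal T$ adds them, and $\mathcal T(\varphi,\cdot)^*$ lowers them.

Solve (2.3) with $y_0=0$ and the control $su$ by a series $y=\sum_{n\ge1}s^ny_n$. Its coefficients vanish at $t=0$ and satisfy

$$
y_1'+Ay_1=\sum_iu_ib_i,\qquad y_n'+Ay_n=-\sum_{j=1}^{n-1}B(y_j,y_{n-j})\quad(n\ge2).
$$

We have $A\ge I$, $\|y_1\|_H\le3$, and $\|B\|\le4$. Comparison with the Catalan recursion gives $\|y_n(t)\|_H\le3\cdot48^{n-1}$. For complex $|s|\le1/100$ the series thus converges uniformly, and its sum has norm at most $1$. For real $s$ the sum is the solution of (2.3), by uniqueness of mild solutions in $C([0,t_*];H)$.

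By induction, $y_n$ has no components of degree greater than $n$, and only $\mathcal T$ contributes to its components of degree $n$. These components therefore equal the variables of degree $n$ in the solution of (B.1). In particular, for $D=k(2r+2)$, the component of $y_D(t_*)$ in the space $H_*$ of the variable $v_{r,1}$ is given by (B.2).

Let $W\subset H$ have dimension less than $k^k=\dim H_*$, and suppose that $\mathcal K$ lies within $\varepsilon\le1$ of $W$. Choose a unit vector $\xi\in H_*$ orthogonal to $W$, and a word $w$ with $|\langle\xi,e_w\rangle|\ge k^{-k/2}$. With the control of section B.2 for this word, put

$$
\phi(s)=\sum_{n\ge1}s^n\langle y_n(t_*),\xi\rangle .
$$

Then $|\phi|\le1$ on the disc $|s|\le1/100$, and $|\phi|\le\varepsilon$ on its real diameter.

In the upper half of the unit disc, the diameter has harmonic measure $1-\frac2\pi\arg\frac{1+z}{1-z}$ at $z$. This exceeds $1/3$ for $|z|\le1/2$. The two-constants theorem [18, section 4.3], applied in both half-discs, gives $|\phi|\le\varepsilon^{1/3}$ for $|s|=1/200$. Cauchy's estimate for the coefficient of $s^D$ now yields

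$$
k^{-k/2}e^{-Ckr^2}\le200^D\varepsilon^{1/3},\qquad\text{and so}\qquad\varepsilon\ge e^{-Ckr^2}.
$$

Given a large $\ell$, let $r$ be minimal with $k^k>\ell$. Then $\ell\ge(k/2)^{k/2}$, so that $kr\le C\log\ell$ and $r\le C\log\log\ell$. Hence $d_\ell(\mathcal K)_H\ge\ell^{-C\log\log\ell}$. □

## Appendix C. Proofs of Lemma 4.1 and estimate (4.7).

**C.1. An auxiliary projection.** Let $z$ belong to a bounded subset of $C([0,T];V)\cap H^1(0,T;H)\cap L^2(0,T;D(A))$, and put $\varepsilon=e_W(z)$, so that $\varepsilon\le C$. We claim that there is $v\in H^1(0,T;W)$ with

$$
\langle(z-v)_t,\psi\rangle+a(z-v,\psi)=0\qquad\text{for all }\psi\in W\tag{C.1}
$$

and

$$
\|v\|_{C([0,T];V)}\le C,\qquad\|z-v\|_E^2\le C\varepsilon.\tag{C.2}
$$

If $\varepsilon=0$, take $v=z$. Otherwise let $\bar z$ be the mean of $z$ over $(0,h)$, where $h=\min(\varepsilon,T)$, and solve (C.1) with $v(0)=P_W\bar z$. Then $\|v(0)\|_V\le C$. From $\|z(0)-\bar z\|_H^2\le Ch$ and $\|\bar z-P_W\bar z\|_V^2\le\varepsilon^2/h$ we obtain $\|z(0)-v(0)\|_H^2\le C\varepsilon$.

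Since $z_t+Az$ is bounded in $L^2(0,T;H)$, testing (C.1) with $v_t$ bounds $v$ in $C([0,T];V)$ and $v_t$ in $L^2(0,T;H)$. Now put $e=z-v$ and $\varrho=z-P_Wz$. Testing with $e-\varrho\in W$ gives

$$
\tfrac12\tfrac{d}{dt}\|e\|_H^2+\|e\|_V^2=\langle e_t,\varrho\rangle+\|\varrho\|_V^2 .
$$

The right-hand side has norm at most $C\varepsilon$ in $L^1(0,T)$. This proves (C.2).

**C.2. The state.** For $y_0\in\mathcal K$, Lemma 2.2 and (2.4) bound $y$ in $C([0,T];V)$ and $y_t+Ay$ in $L^\infty(0,T;H)$. Hence section C.1 applies to $z=y$. The function $\vartheta=y^W-v$ satisfies

$$
\langle\vartheta_t,\psi\rangle+a(\vartheta,\psi)+\langle F(y^W)-F(v),\psi\rangle=\langle F(y)-F(v),\psi\rangle\qquad\text{for all }\psi\in W.
$$

Here $\|F(y)-F(v)\|_{V'}\le C\|y-v\|_V$. By (2.2),

$$
\langle F(y^W)-F(v),\vartheta\rangle=\langle R\vartheta,\vartheta\rangle+\langle B(\vartheta,v),\vartheta\rangle,\qquad|\langle B(\vartheta,v),\vartheta\rangle|\le C\|\vartheta\|_H\|\vartheta\|_V.
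$$

Taking $\psi=\vartheta$ and using (2.1), we obtain

$$
\tfrac{d}{dt}\|\vartheta\|_H^2+\eta\|\vartheta\|_V^2\le C\|\vartheta\|_H^2+C\|y-v\|_V^2 .
$$

Moreover, $\|\vartheta(0)\|_H\le\|y_0-v(0)\|_H$. Gronwall's lemma and (C.2) prove Lemma 4.1.

**C.3. The adjoint state.** By the bounds in the proof of Lemma 4.5, section C.1 applies to $q$ with time reversed. Let $v$ be the resulting function and put $\vartheta=q^W-v$. For $\psi\in W$,

$$
\begin{aligned}
&-\langle\vartheta_t,\psi\rangle+a(\vartheta,\psi)+\langle F'(y^W)\psi,\vartheta\rangle\\
&\qquad=\langle y^W-y,\psi\rangle+\langle F'(y)\psi,q-v\rangle+\langle(F'(y)-F'(y^W))\psi,v\rangle .
\end{aligned}
$$

Since $y$ and $v$ are bounded in $C([0,T];V)$, the right-hand side is at most $C(\|y-y^W\|_V+\|q-v\|_V)\|\psi\|_V$. With $\psi=\vartheta$, conditions (2.1) and (2.2) give

$$
-\tfrac{d}{dt}\|\vartheta\|_H^2+\eta\|\vartheta\|_V^2\le C\|y^W\|_V^2\|\vartheta\|_H^2+C\|y-y^W\|_V^2+C\|q-v\|_V^2 .
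$$

By Lemma 4.1, $y^W$ is bounded in $L^2(0,T;V)$. Also $\vartheta(T)=(q-v)(T)$. Gronwall's lemma backward in time, Lemma 4.1, and (C.2) yield (4.7). □
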